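# Encounter Rates and Rotating Territories in Three-Player Matching $m$-Action Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the three-player matching $m$-action game of Fujimoto, Ariu and Abe, all players use the same strategy at every Nash equilibrium. They therefore keep meeting, even when meeting is costly. We ask how rarely *learning* players can meet. For Follow the Regularized Leader with the entropic or Euclidean regularizer, the least possible number of encounters up to time $T$ has order $T$ when the competition parameter $\gamma$ is positive. It has order $\sqrt T$ when $\gamma=0$ and synchronization is penalized, and order $\log T$ when $\gamma<0$. These orders are sharp for every $m\ge3$. For a wide range of games with $m\ge 4$, we prove that the logarithmic rate holds on an open set of initial conditions, through a mechanism that we call rotating territories. It yields a single cycle that attracts an open set of orbits and contains no pure profile.

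## 1 Introduction

Learning in games often fails to reach a Nash equilibrium, and this failure can benefit the players. Kleinberg, Ligett, Piliouras and Tardos [9] gave a three-player, two-action game in which replicator dynamics approach a cycle of six pure profiles with far higher welfare than the equilibrium. To assess learning, one must therefore know which cycles it can approach.

Cycles of pure profiles are well understood. Gaunersdorfer and Hofbauer [6] related heteroclinic cycles of replicator dynamics to the Shapley polygons of best-response dynamics. Biggar and Papadimitriou [2] recently gave a spectral stability test for any periodic sequence of pure profiles, valid for both dynamics. Heteroclinic cycles through mixed rest points occur in ecological equations with self-interaction [7]. In multi-player learning, however, volume preservation works against mixing. Flokas et al. [4] proved that every asymptotically stable set of Follow the Regularized Leader (FTRL) with a steep regularizer contains a pure profile.

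Fujimoto, Ariu and Abe [5] introduced the Three-Player Matching $m$-Action ($m$-3MA) game. It models, for example, three cyclically dominant species choosing among $m$ patches. They showed that the players' strategies coincide at every equilibrium, and proved results on the dynamics when $m=2$ or when a parameter $\gamma$ vanishes. From three-action simulations, they interpreted $\gamma<0$ as a tendency to avoid competition. This leaves open how successful the avoidance can be. Each player is always drawn to the actions of the player it beats, so a permanent separation is impossible.

This study determines the optimal rates of avoidance (Theorems 1 and 2) and shows that the best rate is attained robustly (Theorem 3). The players divide the actions into three territories, which change hands one action at a time, at geometrically spaced moments. The resulting cycle consists of mixed profiles and depends on the regularizer, so it lies outside the pure-profile theory above. We know of no earlier multi-player example in which an open set of replicator orbits shares one limiting heteroclinic cycle containing no pure profile.

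## 2 Preliminary

### 2.1 Three-Player Matching $m$-Action Games

The players are indexed by $P\in\mathbb Z_3$, and $P+1$ beats $P$. Each chooses an action in $\{0,\dots,m-1\}$. If exactly two players match, the winner receives $a$ and the loser $b$. An unmatched player receives $c$, and a triple match pays $\epsilon$ to everyone. Here $b<c<a$ and $b<\epsilon<a$. Following [5], put $\alpha=\epsilon-c$ and $\gamma=a+b-2c$.

By shifting payoffs and rescaling time, we take
$$c=0,\qquad b=-1,\qquad a=r>0 .$$
Thus $r$ is the original ratio $(a-c)/(c-b)$, and $\gamma=r-1$. We write $d=\alpha-\gamma$.

### 2.2 Learning Algorithm and Encounters

Player $P$ keeps scores $u^P\in\mathbb R^m$ and plays $x^P=Q(u^P)$, where $Q(u)$ maximizes $u\cdot x-h(x)$ over the simplex. Continuous-time FTRL is
$$\dot u_i^P=r\,x_i^{P-1}-x_i^{P+1}+d\,x_i^{P-1}x_i^{P+1}.\tag{1}$$
Throughout, $h$ is either *entropic*, $h(x)=\sum_i x_i\log x_i$, which gives replicator dynamics, or *Euclidean*, $h(x)=\|x\|^2/2$.

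The expected number of matching pairs and the cumulative number of *encounters* are
$$E=\sum_P x^P\cdot x^{P+1},\qquad N(T)=\int_0^T E\,dt .$$
At a Nash equilibrium the strategies coincide [5, Theorem 1], so $E\ge3/m$.

Let $H^P=\max_x\{u^P\cdot x-h(x)\}$, and call $\lambda_i^P=H^P-u_i^P$ the *lag* of action $i$ for player $P$. Then
$$x_i^P=e^{-\lambda_i^P}\ \ \text{(entropic)},\qquad x_i^P=\big(\tfrac12\|x^P\|^2-\lambda_i^P\big)_+\ \ \text{(Euclidean)}.\tag{2}$$
In both cases $\lambda_i^P\ge-1$, $x_i^P\le e^{-\lambda_i^P}$, and $\min_i\lambda_i^P\le\log m$. The derivative $\dot H^P=x^P\cdot\dot u^P$ is the payoff of $P$, and it is $O(E)$.

## 3 Encounter Rates

### 3.1 Full Analysis

**Theorem 1 (Unavoidable encounters).** *For either regularizer, every orbit satisfies*
$$N(T)=\begin{cases}\Omega(T)&(\gamma>0),\\ \Omega(\sqrt T)&(\gamma=0),\\ \Omega(\log T)&(\gamma<0).\end{cases}$$

The full proof is in Appendix A.1.

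*Proof Sketch.* The players can stay apart only for a time proportional to the current lags. The sum of the lags changes at rate $-3\gamma+O(E)$. ∎

**Theorem 2 (Sharpness).** *Let $m\ge3$, and use either regularizer. If $\gamma<0$, some orbit has $N(T)=O(\log T)$. If $\gamma=0>\alpha$, some orbit has $N(T)=O(\sqrt T)$.*

The full proof is in Appendix A.2.

*Proof Sketch.* When the three strategies are cyclic shifts of one another, (1) reduces to an equation of May–Leonard type [10]. Its successive legs lengthen geometrically when $\gamma<0$ and arithmetically when $\gamma=0>\alpha$. Each leg costs $O(1)$ encounters. ∎

### 3.2 Interpretation

After leaving an action, a player sees it used first by its predator and then by its prey. The first period lowers the action's score at rate $1$, and the second restores it at rate $r$. When $r<1$, every absence is longer than the previous one by a fixed factor. When $r=1$, only the penalty $\alpha$ lengthens the absences, and it does so additively. A similar additive mechanism produces $\sqrt T$ rates for discrete-time gradient descent in [1].

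The condition on $\alpha$ in Theorem 2 cannot be dropped. If $\alpha=\gamma=0$, the sum of the lags is conserved, and Appendix A.1 gives $N(T)=\Omega(T)$.

## 4 Rotating Territories

### 4.1 Theoretical Analysis

Exactly symmetric initial conditions have measure zero. The main theorem removes this restriction.

**Theorem 3 (Robust logarithmic avoidance).** *Let $\gamma<0$, that is, $r<1$, and let $\alpha$ be arbitrary. Assume one of the following.*

1. *$h$ is Euclidean, $m\ge4$, and either $3\nmid m$ or $m$ exceeds a constant $m_0(r)$.*
2. *$h$ is entropic and $m\in\{4,5\}$.*
3. *$h$ is entropic, $m\ge6$, and $r\le1/3$.*

*Then there are $\kappa>0$ and a nonempty open set of initial scores on which*
$$N(T)=\kappa\log T+O(1).$$
*On this set, each player's cumulative payoff is $\frac\gamma3\kappa\log T+O(1)$, the probability of a triple match tends to zero, and no pure profile is a limit point. In cases 1 and 2, all these orbits have the same limit set, a closed chain of $3m$ arcs.*

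*In case 1 with $3\nmid m$ and $k=\lfloor m/3\rfloor$,*
$$\kappa=\frac{2m}{k(k+1)(1+\sqrt r)^2\log(1/r)} .$$
*In cases 2 and 3, $\kappa=n\log p/\log r$, where $p+p^r=1$. Here $n=m$ in case 2 and $n=4$ in case 3.*

The full proof is in Appendices A.3–A.6.

*Proof Sketch.* Give each action one owner. Strategies barely move until the owner's predator catches up on some action and takes it over. This takeover is a rescaled zero-sum interaction of two players, and its outcome can be computed exactly. We construct a periodic schedule of takeovers. One quadratic identity then controls the errors in their timing and, in the Euclidean case, the errors in the probabilities. In case 3, the additional actions travel with one of four main actions. They gain probability when they are late and lose it when they are early, which keeps them on schedule. ∎

**Corollary 1 (Welfare).** *Under the hypotheses of Theorem 3, suppose $\alpha<0$. On its open set, the cumulative welfare falls short of the social optimum by $\Theta(\log T)$. No orbit has a shortfall of smaller order. The unique Nash equilibrium has shortfall $\Theta(T)$.*

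*Proof.* Pure profiles with zero, one and three matching pairs have total payoffs $0$, $\gamma$ and $3\alpha$. Hence the shortfall is comparable to $N(T)$. Apply Theorems 1 and 3. The unique equilibrium is uniform play by [5, Theorem 1]. ∎

### 4.2 Example and Interpretation

Consider replicator dynamics with $m=4$ and $r=1/2$. Then $q=1-p=(\sqrt5-1)/2$ and $\kappa\approx5.55$. With $\mathbf e_i$ denoting action $i$, the orbit rests successively near the following profiles.

| Player 0 | Player 1 | Player 2 |
|---|---|---|
| $q\mathbf e_0+p\mathbf e_3$ | $\mathbf e_1$ | $\mathbf e_2$ |
| $\mathbf e_3$ | $q\mathbf e_1+p\mathbf e_0$ | $\mathbf e_2$ |
| $\mathbf e_3$ | $\mathbf e_0$ | $q\mathbf e_2+p\mathbf e_1$ |
| $q\mathbf e_3+p\mathbf e_2$ | $\mathbf e_0$ | $\mathbf e_1$ |

The table then repeats with the players shifted, and takes about twice as long.

**Avoidance can defeat synchronization.** If $\alpha>0$, every triple match is a strict equilibrium and a social optimum. For $m=2$, or for replicator dynamics with $\gamma=0$, the probability of a triple match increases in the interior [5]. For $m=4$, an arbitrarily small negative $\gamma$ makes it tend to zero on an open set.

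**Attraction is compatible with volume preservation.** In the example, each takeover contracts one probability coordinate by $rq/p$ and one timing coordinate by $p/q$. It expands one lag coordinate by $1/r$. The product is $1$, but the expansion is invisible in strategy space. By [4], the limiting cycle is not asymptotically stable, although it attracts an open set.

## 5 Conclusion

The sign of $\gamma$ separates linear, square-root and logarithmic encounter rates in $m$-3MA games. The logarithmic rate is attained robustly by mixed cycles on which the players almost always have disjoint supports, although their strategies coincide at every equilibrium.

For $m\geq4$, robustness remains unproved for replicator dynamics with $m\ge6$ and $1/3<r<1$, and for finitely many multiples of three at each $r$ in the Euclidean case. Theorem 2 still gives the optimal order there, as it does for $m=3$. We have not estimated the size of the basins. The construction uses the common payoff of unmatched players, so we do not claim that it survives arbitrary changes to the payoff table.

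# Appendix A: Proofs

Return maps in logarithmic coordinates are a classical tool [6–8]. The quantity conserved during a single takeover is the usual invariant of rescaled zero-sum learning [8, 11]. All the estimates that we need are derived below.

## A.1 Proof of Theorem 1

Let $\Lambda=\sum_{P,i}\lambda_i^P\ge-3m$. This is $m$ times the function $G$ of [5]. Summing (1) gives $\sum_{P,i}\dot u_i^P=3\gamma+dE$, so
$$\Lambda(T)=\Lambda(0)-3\gamma T+O(N(T)).\tag{3}$$
This proves the claim for $\gamma>0$.

Fix a time $t$ and an action $i$ maximizing $x_i^0(t)$. By (2), $\lambda_i^0(t)\le\log m$ in the entropic case, and $\lambda_i^0(t)\le-1/(2m)$ in the Euclidean case. Hence $x_i^0\ge1/(4m)$ as long as $\lambda_i^0$ has risen by at most $1/(4m)$. During that period, $x_i^1+x_i^2\le4mE$. Thus, for a constant $C_1$,
$$|\dot\lambda_i^0|\le C_1E,\qquad \dot\lambda_i^1\le-\frac r{4m}+C_1E .$$
Put $\delta=1/(8mC_1)$. By continuity, these bounds hold on every interval $[t,t']$ with $N(t')-N(t)\le\delta$. Since $\lambda_i^1(t')\ge-1$ and $\lambda_i^1(t)\le\Lambda(t)+3m$, such an interval has length $O(1+|\Lambda(t)|)$.

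Let $t_j$ be the first time at which $N=j\delta$. By (3),
$$t_{j+1}-t_j=O(1+j+|\gamma|t_j).$$
Therefore $t_j=O(j^2)$ if $\gamma=0$, and $t_j=e^{O(j)}$ if $\gamma<0$. ∎

## A.2 Proof of Theorem 2

**A three-action equation.** For $u\in\mathbb R^3$ and $\xi=Q(u)$, consider
$$\dot u_i=r\xi_{i-1}-\xi_{i+1}+\tilde d(t)\,\xi_{i-1}\xi_{i+1}\qquad(i\in\mathbb Z_3),\tag{4}$$
where $\tilde d(t)$ lies between $d$ and $d/m$. Define $H$ and $\lambda_i$ from $u$ as before. With $A=\sum_i\xi_i\xi_{i+1}$ and $\Pi=\xi_0\xi_1\xi_2$, we have $\dot H=\gamma A+3\tilde d\Pi$.

Start from $u_0-u_1=u_0-u_2=D$ with $D$ large, and end the first *leg* when $u_0=u_2$. Put $g=u_1-u_0$ and $J=r\lambda_0+\lambda_1/r+\lambda_2$. While $\lambda_2\ge D/2$, up to errors $O(e^{-D/2})$,
$$\dot g=r\xi_0+\xi_1,\qquad \dot J=\big((r+r^{-1}+1)\gamma-\tilde d\big)\xi_0\xi_1 .$$
Thus $r/2\le\dot g\le2$. Since $\xi_0\xi_1=O(e^{-|g|})$, we get $J=(1+1/r)D+O(1)$ for times $O(D)$.

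When $g\le0$, we have $\lambda_0=O(1)$ and $\lambda_1\le D+O(1)$. When $g\ge0$, we have $\lambda_1=O(1)$ and $g+O(1)=\lambda_0\le\lambda_2$. In both cases, the value of $J$ gives $\lambda_2\ge D-O(1)$ and $g\le D/r+O(1)$. So the condition $\lambda_2\ge D/2$ persists, and the leg ends after time $\Theta(D)$.

The final state is a cyclic shift of the initial form, with a new gap $D'$. At both ends the smallest lag is $-h(\mathbf e_0)+o(1)$. Hence
$$(1+r)D'=(1+1/r)D+\int\dot J\,dt+o(1).$$
The integral of $\xi_0\xi_1$ over the leg lies between two positive constants. It follows that $D'=D/r+O(1)$ if $\gamma<0$, and $D'-D=\Theta(1)$ if $\gamma=0>\alpha$.

By induction, leg $j$ lasts $\Theta(r^{-j}D)$ or $\Theta(D+j)$, respectively, and contributes $O(1)$ to $\int A$. Thus $\int_0^TA$ is $O(\log T)$ or $O(\sqrt T)$, respectively. Also $\int_0^\infty\Pi=O(1)$.

**Entropic case.** Use the invariant subspace on which $u_i^P=u_{i+P\bmod 3}$ for $i<3$, and all remaining scores equal one number $u_*$. Put $\omega=e^{u_*-H}$ and $\phi=1/(1+(m-3)\omega)$. Then $E=3\phi^2(A+(m-3)\omega^2)$. In the time variable $\int\phi\,dt$, equation (4) holds with $\tilde d=\phi d$, and
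$$\dot\omega/\omega=\gamma\omega+d\phi\omega^2-\gamma A-3d\phi\Pi .$$
For $m=3$ we are done. Otherwise, start with $\omega$ small. The following estimates hold while it is small, and show that it remains so.

- If $\gamma=0>\alpha$, then $\tilde\omega=\omega\exp(3d\int\phi\Pi)$ is comparable to $\omega$ and satisfies $\dot{\tilde\omega}\le-\tilde\omega^3/C$. Hence $\omega^2=O(1/t)$.
- If $\gamma<0$, then $y=1/\omega$ satisfies $\dot y\ge1/C-CAy$. Within a leg starting at $t_0$, this gives $y(t)\ge(y(t_0)+t-t_0)/C'$. The legs are long and grow geometrically, so $y$ stays large and $\omega=O(1/t)$.

In either case $\int_0^T\omega^2=O(\log T)$, and the two time variables are comparable.

**Euclidean case.** If $\gamma=0$, use the same subspace. Here $\Pi=0$, so $H$ is constant. The remaining actions are never used if $u_*<H-1$.

If $\gamma<0$ and $m=3k$, divide the actions into three blocks of size $k$. Give every action of block $i$ the score $u_{i+P}/k$ for player $P$. This yields (4) with $\tilde d=d/k$, and $E=3A/k$. If $\gamma<0$ and $3\nmid m$, apply Theorem 3, whose proof does not use Theorem 2. ∎

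## A.3 Proof of Theorem 3, Cases 1 and 2

**Territorial coordinates.** Assign each action $i$ an owner $o(i)$, so that every player has a nonempty territory. Define
$$w_i=\frac{x_i^{o(i)}}{\sum_{j:o(j)=o(i)}x_j^{o(i)}},\qquad R_i=\frac{\lambda_i^{o(i)+1}}r,\qquad K_i=R_i+\lambda_i^{o(i)+2}.$$
When $R_i$ and $K_i-R_i$ are large for all $i$, the denominator is exponentially close to $1$. One may think of $R_i$ as the use of action $i$ that remains to its owner, and of $K_i$ as the total use during the current tenure.

**The takeover rule.** Suppose action $l$ passes from $P$ to $P+1$. Let $P$ own $k\ge1$ other actions, and let $P+1$ own $k'\ge1$ actions. For $\sigma>0$, define a linear map $L_l$ on vectors $\xi$ indexed by actions. It replaces $\xi_l$ by $\sigma\xi_l$, adds $\xi_l/k$ to the other coordinates of $P$, and subtracts $\sigma\xi_l/k'$ from the coordinates of $P+1$.

The new weights $w'$ and the cost $\ell$ are defined as follows.

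- *Euclidean:* $w'=L_lw$ with $\sigma^2=r\frac{(k+1)k'}{k(k'+1)}$, and $\ell=\frac{k+1}{2k}w_l^2$.
- *Entropic:* $\ell=-\log(1-w_l)$ and $w_l'=1-e^{-r\ell}$. The other weights of $P$ are multiplied by $e^{\ell}$, and those of $P+1$ by $e^{-r\ell}$.

For a time window of length $\Delta$, put $\tau=R_l/w_l$ and
$$R'=R+\frac{R_l}{w_l}(w'-w)-\Delta w'+\frac{K_l}r\mathbf e_l,\qquad K'=K+\Big(\frac1r-1\Big)K_l\mathbf e_l.\tag{5}$$

**Lemma 1 (One takeover).** *Fix $\delta>0$, and let $S\ge\Delta$ be large. Suppose that all $w_i,w_i'$ are at least $\delta$, and that $\tau$, $\Delta-\tau$ and all $R_i$, $K_i-R_i$, $R_i'$ are at least $\delta S$. After time $\Delta$, with $l$ reassigned to $P+1$, the coordinates are*
$$w'+O(1/S),\qquad R'+O(1),\qquad K'+O(1).$$
*Up to $O(1/S)$, the increments of $N,H^P,H^{P+1},H^{P+2}$ are $\ell,-\ell,r\ell,0$. To the same accuracy, the profile traces an arc that depends only on $w$, and continuously so. On this arc, each action is unused by some player and has total probability bounded away from zero.*

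Let $n=m$. Choose the initial owners $o(l)=-l \bmod 3$ if $n\equiv2\pmod3$, and $o(l)=l\bmod3$ otherwise. A *round* consists of the takeovers of $0,1,\dots,n-1$, in that order. After a round, each territory belongs to the next player, and we rename the players cyclically. Let $W$ be the resulting map on weights.

**Lemma 2 (Stable rounds).** *In cases 1 and 2, $W$ is a contraction near a fixed point $w^*$, and all weights along the round from $w^*$ are positive. The product $L$ of the maps*
$$\xi\mapsto\xi+\xi_l(w'-w)/w_l$$
*along this round has spectral radius $1$. Each cost equals $\log(1/p)$ in the entropic case. In the Euclidean case with $3\nmid m$, each equals $2/(k(k+1)(1+\sqrt r)^2)$, where $k=\lfloor m/3\rfloor$.*

The lemmas are proved in A.4 and A.5.

**The schedule.** Choose any numbers
$$0=t_0<\theta_0<t_1<\dots<\theta_{n-1}<t_n=1 .$$
Let $w^*(t)$ be the step function that follows the fixed round and makes takeover $l$ at time $\theta_l$. Set
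$$R_i^*=\int_0^{\theta_i}w_i^*(t)\,dt,\qquad K_i^*=R_i^*+r\int_{\theta_i}^1w_i^*(t)\,dt .$$

Give round $j$ the length $S_j=S_0r^{-j}$, and divide it into windows in the proportions $[t_l,t_{l+1}]$. At its start, measure $R$ and $K$ in units of $S_j$. Composing (5) and changing units gives a smooth map
$$(w,K,R)\mapsto\big(W(w),\,K,\,\Phi(w,K,R)\big).$$
The point $(w^*,K^*,R^*)$ is fixed. Indeed, $R_i$ reaches zero at $\theta_i$, is reset to $K_i^*/r$, and ends the round at $R_i^*/r$. At every window endpoint, $R_i$ and $K_i-R_i$ are positive. So Lemma 1 applies to every window, with one $\delta$, in a neighborhood of this point. The true round differs from the displayed map by $O(1/S_j)$.

**Trapping.** By (5), $\partial_R\Phi=rL$ at the fixed point. By Lemma 2, there are norms and a constant $\chi<1$ such that, near that point,
$$\|W(w)-w^*\|\le\chi\|w-w^*\|,$$
$$\|\Phi-R^*\|\le\chi\|R-R^*\|+C\big(\|w-w^*\|+\|K-K^*\|\big).$$
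Take $\rho$ small, and consider the region
$$\|w-w^*\|\le\rho^2,\qquad \|K-K^*\|\le\rho^2,\qquad \|R-R^*\|\le\rho.\tag{6}$$
For large $S_0$, each round preserves the first and third bounds. The total change of $K$ over all rounds is $O(\sum_j1/S_j)=O(1/S_0)$. Hence an orbit that starts within half of these bounds satisfies (6) at the start of every round.

The set of such initial scores has nonempty interior. Give the owner of $i$ the score $\log w_i^*$ (entropic) or $w_i^*$ (Euclidean). Give the next two players the scores $-rR_i^*S_0$ and $-(K_i^*-R_i^*)S_0$. The coordinates are then within $O(1/S_0)$ of the fixed point, and they depend continuously on the scores.

**Consequences.** The weights converge geometrically to $w^*$. Each round therefore adds $\sum_l\ell_l$ to $N$, up to a summable error, where $\ell_l$ are the costs along the fixed round. By time $T$ there have been $\log T/\log(1/r)+O(1)$ rounds. This gives $\kappa=\sum_l\ell_l/\log(1/r)$.

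In three rounds, each player wins and loses every action once, and earns $(r-1)\sum_l\ell_l$ up to a summable error. This gives the payoff formula. By Lemma 1, the limit set consists of the $3m$ arcs of three fixed rounds, and triple matches have probability zero on it. Every profile on these arcs uses all $m\ge4$ actions, so none is pure. ∎

## A.4 Proof of Lemma 1

For use in A.6, we allow a proper subset $B$ of the territory of $P$ to be contested. In the lemma, $B=\{l\}$. For $i\in B$, write $x_i=x_i^P$ and $z_i=x_i^{P+1}$, and let
$$s(t)=\int_0^t\sum_{i\in B}x_iz_i .$$
Call a player–action pair *dormant* unless the player owns the action or the pair is $(P+1,i)$ with $i\in B$. We work on the maximal initial interval on which all dormant lags are at least $r\delta S/2$. There, dormant probabilities are exponentially small in $S$. We suppress such errors, which remain exponentially small after integration over the window.

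By (1), the only non-dormant scores that move are $\dot u_i^P=-z_i$ and $\dot u_i^{P+1}=rx_i$, for $i\in B$. Consequently
$$E=\dot s,\qquad(\dot H^P,\dot H^{P+1},\dot H^{P+2})=(-\dot s,\,r\dot s,\,0).$$
Up to terms $O(\dot s)$, the lags satisfy
$$\begin{aligned}
(\dot\lambda_i^{o(i)+1},\dot\lambda_i^{o(i)+2})&=(-r,1)\,x_i^{o(i)}&&(i\notin B),\\
(\dot\lambda_i^P,\dot\lambda_i^{P+1},\dot\lambda_i^{P+2})&=(z_i,\,-rx_i,\,x_i-rz_i)&&(i\in B).
\end{aligned}\tag{7}$$

**Euclidean case, $B=\{l\}$.** Strategies are constant until $z_l$ becomes positive, at time $\tau+O(1)$. Then
$$\dot x_l=-\frac k{k+1}z_l,\qquad \dot z_l=\frac{rk'}{k'+1}x_l .$$
After a quarter period of this oscillator, $x_l=0$, $z_l=\sigma w_l$ and $s=\ell$. The other owned probabilities move monotonically from $w_i$ to $w_i'>0$, so no other support change occurs. Afterwards $u_l^P$ keeps decreasing, and strategies are constant again.

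**Entropic case.** Outside $B$, the probabilities owned by $P$ and $P+1$ are multiplied by $e^s$ and $e^{-rs}$. With $w_B=\sum_Bw_i$, it follows that
$$\sum_Bx_i=1-(1-w_B)e^s,\qquad \sum_Bz_i=1-e^{-rs}.\tag{8}$$
In particular, $s\le\ell:=-\log(1-w_B)$.

Put $\mu_i=rx_i+z_i$. From $\dot x_i=x_i(\dot s-z_i)$ and $\dot z_i=rz_i(x_i-\dot s)$, we obtain
$$\frac{d}{dt}\log\mu_i=\frac{r(x_i-z_i)}{rx_i+z_i}\,\dot s\in[-r\dot s,\dot s],\qquad \frac d{dt}\log\frac{z_i}{x_i}=\mu_i-(1+r)\dot s.\tag{9}$$
Thus $\mu_i$ is bounded below. Define $\tau_i$ by $\int_0^{\tau_i}\mu_i=rR_i$, extending $\mu_i$ by its last value if necessary. Then $\log(z_i/x_i)=\int_{\tau_i}^t\mu_i+O(1)$. So $z_i$ before $\tau_i$, and $x_i$ after $\tau_i$, decay exponentially in $|t-\tau_i|$.

For $B=\{l\}$, equation (8) gives the same decay for $s$ before $\tau_l$ and for $\ell-s$ afterwards. In particular, $\tau_l=\tau+O(1)$.

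**Completion.** In both cases, the probabilities differ by $O(1)$ in $L^1$ from step functions that switch from $w$ to $w'$ at time $\tau$. Integrating (7) shows that each dormant lag is within $O(1)$ of a monotone or concave piecewise linear function. The values of this function at $0$ and $\Delta$ are at least $r\delta S$. Hence our interval is the whole window, and the final values give (5).

The arc is the quarter ellipse above, or the curve (8) for $0\le s\le\ell$. Both have the stated properties. ∎

## A.5 Proof of Lemma 2

**A quadratic identity.** The map $L_l$ preserves each player's sum of coordinates, once $l$ is reassigned. If all three sums vanish, expanding the squares gives
$$\|L_l\xi\|^2=\|\xi\|^2-\Big(\frac{k+1}k-\sigma^2\frac{k'+1}{k'}\Big)\xi_l^2.\tag{10}$$
Suppose the bracket is positive at every step. A round can then preserve the norm only if $\xi_l=0$ at step $l$, for every $l$. In that event no step changes $\xi$, so $\xi=0$.

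Thus the product $L$ strictly contracts the zero-sum subspace. On the three-dimensional quotient, it acts as a cyclic permutation. Its spectral radius is therefore $1$.

**The order of takeovers when $3\nmid n$.** Number the takeovers consecutively, without renaming players. At takeover $j$, the loser is $nj\bmod3$, because $n^2\equiv1$. Each player therefore alternates between gaining an action and losing its oldest one. Its territory alternates between the sizes $k=\lfloor n/3\rfloor$ and $k+1$, so $k'=k$ at every step.

**Entropic case.** Here $k=1$. Let $p_j$ be the weight acquired at takeover $j$. The takeover rule gives
$$p_j=1-p_{j-n+3}^{\,r}.$$
Its fixed point is $p\in(0,1/2)$, with $q=1-p=p^r$. The derivative there has absolute value
$$\frac{rq}p=\frac{q\log q}{p\log p}<1 .$$
The inequality holds because $(1-p)\log(1-p)-p\log p$ is strictly concave on $[0,1/2]$ and vanishes at both ends. So $W$ is a local contraction, and $\ell=\log(1/p)$. Along the fixed round, the linear maps in the lemma are $L_l$ with $\sigma=p/q<1$. Identity (10) applies.

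**Euclidean case.** Now $W=L$, and the bracket in (10) equals $(1-r)(k+1)/k$. So $W$ has a unique fixed point on the affine space where all three sums equal $1$. Only positivity remains to be shown.

If $3\nmid m$, put $q=2/((k+1)(1+\sqrt r))$ and $p=\sqrt r\,q$. Give a territory of size $k+1$ the weights
$$p+j(q-p)/k\qquad(j=0,\dots,k),$$
from newest to oldest. They sum to $1$. Losing the oldest action adds $q/k$ to the others. The next gain subtracts $p/k$ from them and inserts the weight $p$, which restores the list. This is a positive fixed round, with cost $(k+1)q^2/(2k)$ per takeover.

If $3\mid m$, then $k,k'\in\{m/3-1,m/3\}$ at every step. For an initial vector $\xi$, let $y_l$ be coordinate $l$ just before its takeover. Then $y=\xi+My$, where $M$ is strictly lower triangular with entries $O(1/m)$. Hence $\|\xi\|\le C\|y\|$. By (10), the contraction factor of $W$ is bounded below $1$, uniformly in $m$.

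Put $q=6/(m(1+\sqrt r))$ and $p=\sqrt r\,q$. Choose normalized trial weights
$$\xi_l=q-(q-p)l/m+O(m^{-2}).$$
Before step $l$, the owner of $l$ has made $l/3+O(1)$ gains and $l/3+O(1)$ losses. So the constant vector with entries $q$ solves $y=\xi+My$ up to $O(m^{-2})$ in each coordinate. The discrete Gronwall inequality gives $y_l=q+O(m^{-2})$.

It follows that all weights along the trial round are at least $p-O(m^{-2})$, and that $W\xi-\xi$ has coordinates $O(m^{-2})$. By uniform contraction and (10), the fixed round stays within $O(m^{-3/2})$ of the trial round. Since $p=\Theta(1/m)$, it is positive for large $m$. ∎

## A.6 Proof of Theorem 3, Case 3

We use the construction with $n=4$ for the *main* actions $0,1,2,3$. Each *extra* action $i\ge4$ has the same owner as action $0$ and a weight of small order $\eta$. The whole set $B=\{0,4,\dots,m-1\}$ will be taken over in the first window. Let $q=1-p=p^r$.

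**A planar trapping region.** Put $g_-=rq^2/p$ and $g_+=rq/p^2$. The extra actions will follow the relation
$$v^+=gv,\qquad \zeta^+=1-v^++r^2\zeta.\tag{11}$$
Here $g=g_+$ if $\zeta>0$, $g=g_-$ if $\zeta<0$, and $g\in[g_-,g_+]$ is arbitrary if $\zeta=0$. This resembles a second-order sigma-delta modulator [3] with leakage, although we use no result about such systems.

Since $r\le1/3$, we have $p<1/3$. Combine $r=\log(1/q)/\log(1/p)$ with the bounds $p<\log(1/q)<p/\sqrt q$ and $\log3<\log(1/p)<q/p$. This gives
$$g_-<1<g_+,\qquad r^2g_+<\frac r{(\log 3)^2}<\frac{5r}6,\qquad \frac{r^2}{g_-}=\frac{rp}{q^2}<\frac14 .$$
In particular, $r^2(4g_+-2)<10r/3-2r^2\le8/9$.

Choose $v_-$ slightly below $2g_-/3$ and $v_+$ slightly above $4g_+/3$. Let
$$\mathcal T=\{(v,\zeta):v_-\le v\le v_+,\ \ 2/3\le v+\zeta\le4/3\}.$$
On $\mathcal T$, the inequality $\zeta\ge0$ implies $v\le4/3$, and $\zeta\le0$ implies $v\ge2/3$. Hence $v_-<v^+<v_+$. Also $2/3-v_+\le\zeta\le4/3$, so $|r^2\zeta|<1/3$. Thus (11) maps $\mathcal T$ into its interior. Since the relation has a closed graph and $\mathcal T$ is compact, this remains true under small perturbations of the input and output.

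**The schedule.** Write $U=\int_{\theta_0}^1w_0^*(t)\,dt$ and $D=K_0^*=q\theta_0+rU$. Take $\nu$ slightly below $2/(3v_+)$. Since $2/g_-<1/(2r^2)$, we have
$$\nu-1<\zeta/v<g_+\nu/r^2\qquad\text{on }\mathcal T .$$
Choose $\theta_0$ so that $q\theta_0/(q\theta_0+rp(1-\theta_0))=1-\nu$. As $t_1\to1$, we have $U\to p(1-\theta_0)$. Thus, for $t_1$ close to $1$,
$$-\frac{q\theta_0}D<\frac\zeta v<\frac{q(t_1-\theta_0)}{pD}\qquad\text{on }\mathcal T.\tag{12}$$
Fix such a schedule.

**The induction hypothesis.** At the start of a round of length $S$, require (6) for the main actions, with $w_0$ replaced by $w_B$. For each extra action, require, in units of $S$,
$$w_i=\eta vq,\quad R_i=\eta(vq\theta_0+D\zeta),\quad (v,\zeta)\in\mathcal T,\quad |K_i/\eta-D|\le\rho^2,\quad K_i-R_i\ge\eta\delta_0,$$
where $\delta_0=\frac12rv_-\int_{t_1}^1w_0^*$. The pair $(v,\zeta)$ may depend on $i$. We choose $\rho$ small, then $\eta$ small, and then $S_0$ large. Below, $o(1)$ refers to these choices and is uniform over rounds. As in A.3, the choice $(v,\zeta)=(1,0)$ and $K_i=\eta D$ gives an open set of admissible initial scores.

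**The first window.** We use (7)–(9) on the maximal initial interval on which dormant lags exceed $\eta^2S$. For an extra action, (9) gives $\mu_i=O(\eta)$. Integrating $\dot x_i=x_i\dot s-x_iz_i$ then gives $\int x_iz_i=O(\eta)$. Therefore $s=O(\eta)$ before $\tau_0-\sqrt S$, and $s=\ell-O(\eta)$ after $\tau_0+\sqrt S$. The main takeover occurs at $\tau_0=(\theta_0+o(1))S$, and $e^{-\ell}=p+o(1)$.

By (9), each $\mu_i$ is constant up to a factor $1+O(\eta)$ on either side of this short interval. Across it, $\mu_i$ is multiplied by a factor in $[q,1/p]$, up to $o(1)$. This bound holds even if several takeovers overlap.

If $\zeta$ is bounded away from zero, the definition of $\tau_i$ and (9) give, up to $o(1)$,

- the factor $q$ and $\tau_i/S=\theta_0+D\zeta/(vq)$, when $\zeta<0$;
- the factor $1/p$ and $\tau_i/S=\theta_0+pD\zeta/(vq)$, when $\zeta>0$.

For small $\zeta$, we have $\tau_i/S=\theta_0+O(|\zeta|)+o(1)$. By (12), every takeover lies inside the window, at a distance of order $S$ from its ends.

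Initially $\mu_i=r\eta vq$. Write its final value as $\eta\tilde vp$. Then $\tilde v/v$ follows the rule for $g$ in (11), up to small perturbations.

**The end of the round.** In the other three windows, the extra weights are multiplied by the same factors as the weight of action $0$. Hence $v^+=\tilde v+o(1)$.

In the first window, (7) gives $\int x_i=R_iS+O_\eta(1)$, and $z_i=\mu_i-rx_i$. So the new owner's total use of $i$ during the round is
$$\eta S\,\big(v^+U-rD\zeta+o(1)\big).$$
By (7), the quantity $r\lambda_i^P+\lambda_i^{P+1}/r+\lambda_i^{P+2}$ changes by only $O_\eta(1)$ during the round. After the change of units, therefore, $K_i^+=K_i+O_\eta(1/S)$ and
$$R_i^+=\eta\big(D-rv^+U+r^2D\zeta+o(1)\big).$$
Since $D=q\theta_0+rU$, this is the second equation of (11), up to $o(1)$. Thus $(v^+,\zeta^+)\in\mathcal T$. The use of $i$ in the last three windows alone gives $K_i^+-R_i^+\ge\eta\delta_0$.

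**Dormant lags.** Up to $O_\eta(1)$, the dormant lag $\lambda_i^{P+2}$ of an extra action rises from $(K_i-R_i)S$ and then falls, staying above $(R_i^+-o(\eta))S$. By the induction hypothesis and (12), both bounds are at least a constant times $\eta S$. The lags of the main actions differ from their ideal values by $O(\eta)S+o(S)$. Hence the maximal interval is the whole first window. Lemma 1 applies to the other three, with $\delta$ depending on $\eta$.

**Closing the induction.** By (8), the main weights, with $B$ merged, follow $W$ up to $O_\eta(1/S)$. Their $R$-coordinates follow $\Phi$ up to $O(\eta)$ and an error vanishing as $S\to\infty$. The contraction absorbs these errors. By (7), every $K$-coordinate changes by $O_\eta(1/S)$ per round, which has a small sum over all rounds. So the hypothesis holds forever.

The merged weights converge geometrically to $w^*$. The formulas for $N$ and the payoffs follow as in A.3, with $n=4$. Each action always has a dormant player whose lag tends to infinity, so the probability of a triple match tends to zero. Finally, all four main actions keep total probability bounded away from zero, so no limit point is pure. ∎
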